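# The BICM Receiver at Low SNR: A Collision Criterion for the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the standard bit-interleaved coded modulation (BICM) receiver, over all codes with a prescribed symbol composition, is studied for the Gaussian channel at low signal-to-noise ratio (SNR). Each label is assigned a particle, whose initial position is the linear coefficient of its decoding metric and whose velocity is minus its constellation point. When the initial positions are distinct, the Shannon limit −1.59 dB is attained if and only if inelastic collisions can bring all particles to rest. This holds in every dimension, for every labeling, and for all independent bit distributions. For real alphabets with distinct initial positions, the low-SNR slope of the capacity is found exactly. Every real alphabet of distinct points, however labeled, attains the limit after suitable probabilistic shaping and centering. In two or more dimensions, with at least four points and fixed bit probabilities, almost no zero-mean alphabet does.

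## I. Introduction

BICM [1], [2] separates demapping from decoding by scoring each label bit individually. Its receiver is therefore a mismatched decoder [3], and its performance is usually measured by the generalized mutual information (GMI).

At low SNR, the GMI can fall short of the Shannon limit (SL) [4]. Agrell and Alvarado showed that it reaches the SL exactly for the zero-mean linear projections of a hypercube, first for uniform bits [5] and then under probabilistic shaping [6]. They concluded that shaping the bit probabilities creates no new optimal alphabets, apart from translations.

The GMI, however, is only an achievable rate. Structured codes can outperform independent codewords under mismatch [7], [8], and superposition codes are one example [9], [10]. Lower bounds in the wideband regime were given in [11], and general upper bounds in [12], [13]. To our knowledge, these results do not decide which constellations allow the BICM receiver itself to reach the SL.

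In this paper, that question is answered for the additive white Gaussian noise channel without fading, whenever different labels have different linear terms in their metrics. The main result, Theorem 8, states that the SL is attained if and only if a certain particle system can be stopped by inelastic collisions. The principal step is a converse for all codes. It uses optimal transport to extract a nested structure from any code that approaches the SL, with constants that do not depend on the SNR or the code length. (Optimal transport was previously used in this field to compute an achievable rate [14].) For real alphabets, under the same assumption, the low-SNR slope is determined also when the SL is missed (Theorem 3). Probabilistic shaping turns out to enlarge the set of optimal alphabets (Corollary 5).

## II. Preliminaries

### A. Notation

Logarithms are natural. The Euclidean norm is $|\cdot|$, and $\|S\|^2=\mathbb E|S|^2$ for a random vector $S$. The relative entropy between the laws of $X$ and $Z$ is $D(X\|Z)$. Measurability is understood up to null sets. The letter $K$ denotes a constant that may change from line to line but never depends on the SNR or the code length.

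### B. System Model

A label $A=(C_0,\dots,C_{m-1})$ consists of independent bits with $0<P_{C_k}(0)<1$. Its distribution is $P$. Each of the $M=2^m$ labels $a$ is mapped to a point $x_a\in\mathbb R^N$, and $E_s=\|x_A\|^2>0$. The channel is
$$Y=\epsilon x_A+Z,$$
where $Z$ is standard Gaussian and $0<\epsilon\le1$. The SNR is $\rho=\epsilon^2E_s/2$.

The BICM receiver selects the codeword $(a_1,\dots,a_n)$ that maximizes $\sum_i q(a_i,Y_i)$, and a tie counts as an error. Up to a term independent of the label, the metric $\sum_k\ln p(y|C_k)$ equals
$$q(a,y)=\sum_{k}\ln\mathbb E\Big[e^{\epsilon\langle x_A,y\rangle-\epsilon^2|x_A|^2/2}\,\Big|\,C_k=c_k(a)\Big],$$
where $c_k(a)$ is bit $k$ of $a$.

**Definition 1 (Capacity).** $C(\rho)$ is the supremum of the rates at which this receiver has vanishing average error probability, over constant-composition codes whose composition tends to $P$. The lower and upper limits of $C(\rho)/\rho$ as $\rho\to0$ are $\alpha^-$ and $\alpha^+$, written $\alpha$ when they agree. The constellation *attains the SL* if $\alpha=1$.

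Always $\alpha^+\le1$, and a slope $\alpha$ corresponds to $E_b/N_0=(\ln2)/\alpha$. The composition constraint makes the code use the constellation as specified. Any interleaver is regarded as part of the code, so random interleaving is not imposed.

### C. The Metric at Low SNR

Define the *template* of label $a$ by
$$v_a=\sum_k\mathbb E[x_A\mid C_k=c_k(a)].$$
For a zero-mean constellation, $v_A$ is the orthogonal projection of $x_A$ onto sums of functions of single bits. The slope of the GMI is then $\alpha_{\rm GMI}=\|v_A\|^2/E_s$, and the condition of [6] reads $v_A=x_A$.

The gradient $\nabla_yq/\epsilon$ is a sum of means of $x_A$ under exponential tilts whose exponents are at most $K\epsilon(1+|y|)$ in magnitude. Hence
$$q(a,y)=\epsilon\langle v_a,y\rangle+r(a,y),\quad |r(a,0)|\le K\epsilon^2,\quad|\nabla_yr|\le K\epsilon^2(1+|y|).\tag{1}$$

For a code of length $n$, put $R=n\epsilon^2$. If message $w$ has labels $a_1,\dots,a_n$, let
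$$U_w=\epsilon(x_{a_1},\dots,x_{a_n}),\qquad V_w=\epsilon(v_{a_1},\dots,v_{a_n}).$$
For the uniformly distributed message $W$, write $U=U_W$ and $V=V_W$. The received block is $Y=U+Z$.

**Lemma 1.** For a constant-composition code with at most $e^{E_sR}$ words, there is a number $c$ such that, with probability at least $1-2e^{-E_sR}$, the metric of every message $w$ is within $K\epsilon R$ of $\langle V_w,Y\rangle+c$.

*Proof:* Condition on $W$ and fix $w$. The variables $r(a_i,Y_i)/\epsilon^2$ are independent and bounded in magnitude by $K(1+|Z_i|^2)$. By (1), their means are within $K\epsilon$ of $\mathbb E\,r(a_i,Z_i)/\epsilon^2$. The sum $c=\sum_i\mathbb E\,r(a_i,Z_i)$ depends only on the composition.

By Bernstein's inequality, the sum of these variables deviates from its mean by more than $Kn\epsilon$ with probability at most $2e^{-2E_sR}$, if $K$ is large. A union bound over $w$ completes the proof. □

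### D. A Particle System

Place a particle of mass $P(a)$ at $v_a$ and give it velocity $-x_a$. Particles that meet may pass through each other, or they may average their velocities, wholly or for part of their mass. The following definition makes this precise.

**Definition 2 (Motion).** A *motion* is a decreasing family of σ-fields $(\mathcal G_t)_{t>0}$, on a probability space carrying $A\sim P$, such that with
$$u_t=\mathbb E[x_A|\mathcal G_t],\qquad p_t=v_A-\int_0^tu_s\,ds,$$
the position $p_t$ is $\mathcal G_t$-measurable for every $t$. The motion *stops* if $u_\infty=0$.

The measurability condition says that velocities are averaged only among particles at the same place. Since $u_t$ has orthogonal increments, the integral and the limits $u_{0+}$ and $u_\infty$ exist in $L^2$. Merging at every encounter gives the sticky particle dynamics of [15].

**Example 1.** For a zero-mean projection of a hypercube, $v_a=x_a$. All particles reach the origin at $t=1$, where they can merge and stop.

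## III. The Capacity at Low SNR

### A. Dissipated Energy Is Achievable

The next theorem converts collisions into layers of a superposition code. The construction is a many-layer version of those in [9], [10]. Its analysis by partial sums is borrowed from the generalized random energy model [17].

**Theorem 2.** For every motion,
$$\alpha^-\ge\frac{\|u_{0+}\|^2-\|u_\infty\|^2}{E_s}.$$

*Proof:* We first discretize the motion. Put $u_0=x_A$, $\bar v_0=v_A$, and $\bar v_t=\mathbb E[v_A|\mathcal G_t]=p_t+tu_t$. For $0\le s<t$,
$$\bar v_s-\bar v_t=t(u_s-u_t)-\int_s^t(u_s-u_\tau)\,d\tau,\tag{2}$$
and the integral has norm at most $(t-s)\|u_s-u_t\|$.

Fix $0<\kappa<1$ and times $t_0=0$ and $t_l=t_1(1+\kappa)^{l-1}$, $1\le l\le L$. Let $\mathcal H_0$ be the full σ-field and $\mathcal H_l=\mathcal G_{t_l}$. Define
$$d_l=\frac{\mathbb E[v_A|\mathcal H_{l-1}]-\mathbb E[v_A|\mathcal H_l]}{t_l},\qquad \gamma_l=\mathbb E\langle d_l,x_A\rangle-\tfrac12\|d_l\|^2.$$
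With $e_l=\mathbb E[x_A|\mathcal H_{l-1}]-\mathbb E[x_A|\mathcal H_l]$, we have $2\gamma_l=\|e_l\|^2-\|e_l-d_l\|^2$. By (2), every $\gamma_l$ is nonnegative and
$$2\sum_l\gamma_l\ge(1-\kappa^2)\big(\|u_{t_1}\|^2-\|u_{t_L}\|^2\big).\tag{3}$$

Given $\delta>0$, replace the $\mathcal H_l$ by nested finite subfields, with $A$ still $\mathcal H_0$-measurable, so that each $\gamma_l$ changes by at most $\delta$. Such subfields are generated by fine quantizations of the conditional expectations at levels $l,\dots,L$. From now on, $d_l$ and $\gamma_l\ge-\delta$ refer to the finite fields. Set $r_l=(\gamma_l-(L+1)\delta)_+$.

Second, we generate a tree. A node at level $l$ carries a sequence of $n$ atoms of $\mathcal H_l$. The root, at level $L$, is drawn i.i.d. A node at level $l\ge1$ has $\lceil e^{Rr_l}\rceil$ children, drawn independently and coordinatewise from the conditional law given that node. The leaves determine the codewords.

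Consider the competitors whose lowest common ancestor with the transmitted leaf is at level $k$. They exist only if $r_k>0$. For $1\le j\le k$, let $D_{jk}$ and $D'_{jk}$ be the vectors obtained by evaluating $\epsilon\sum_{l=j}^kd_l$ coordinatewise on the transmitted path and on a competing path. Put $\sigma_{jk}=\sum_{l=j}^k\mathbb E\langle d_l,x_A\rangle$.

Given the common ancestor, $D'_{jk}$ has zero mean and is independent of $Y$. Since the $d_l$ are orthogonal,
$$\mathbb E\,e^{\langle D'_{jk},Y\rangle}\le\exp\Big[R\Big(\tfrac12\sum_{l=j}^k\|d_l\|^2+K\epsilon^2\Big)\Big].$$
The vector $D'_{jk}$ is determined by a node at level $j-1$, for which there are at most $2^Le^{R(r_j+\dots+r_k)}$ choices. The probability that some competitor has $\langle D'_{jk},Y\rangle\ge R(\sigma_{jk}-\delta)$ is therefore at most
$$2^L\exp\Big[R\Big(\sum_{l=j}^k(r_l-\gamma_l)+\delta+K\epsilon^2\Big)\Big]\le2^Le^{-R(\delta-K\epsilon^2)}.$$
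Here we used $r_l-\gamma_l\le\delta$ and $r_k-\gamma_k=-(L+1)\delta$. For small $\epsilon$, this bound vanishes as $n\to\infty$.

By the law of large numbers, $\langle D_{jk},Y\rangle\ge R(\sigma_{jk}-\delta/2)$ with probability tending to one. Moreover, for a competitor $w$,
$$V-V_w=\sum_{j=1}^k(t_j-t_{j-1})(D_{jk}-D'_{jk}).$$
Thus, with probability tending to one,
$$\langle V-V_w,Y\rangle\ge t_1\delta R/2\quad\text{for all }w\ne W.\tag{4}$$

Finally, fix a tree in which at least half of the words have composition $P+o(1)$ and satisfy (4) with conditional probability $1-o(1)$. Among these words, keep the largest composition class, which costs no rate. Lemma 1 applies because $\sum r_l\le E_s/2$. It shows that the BICM receiver is reliable once $2K\epsilon<t_1\delta/2$. Hence $\alpha^-\ge2\sum r_l/E_s$. Let $\delta\to0$, and then let $L\to\infty$, $t_1\to0$, and $\kappa\to0$ in (3). □

### B. The Exact Slope for Real Alphabets

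On the line, Theorem 2 is tight. The converse below adapts the two-codeword symmetry argument of [13]. The link between sticky particles and monotone regression is known [16].

**Theorem 3.** Let $N=1$ and let the templates be distinct. Then
$$\alpha=\min_g\frac{\|x_A-g_A\|^2}{E_s},\tag{5}$$
where the minimum is over all $g$ such that $g_a\le g_b$ whenever $v_a>v_b$.

*Proof:* For the lower bound, merge particles whenever they meet, and let $\mathcal G_t$ be generated by the clusters at time $t$. Then $u_{0+}=x_A$, and the order of the particles is preserved. After the last collision, the velocities $-u_\infty$ are nondecreasing from left to right, so $g_A=u_\infty$ is admissible. Since $E_s-\|u_\infty\|^2=\|x_A-u_\infty\|^2$, Theorem 2 shows that $\alpha^-$ is at least the minimum in (5).

For the upper bound, fix an admissible $g$. By (1), there is $c>0$ such that, for small $\epsilon$, the function $q(a,\cdot)-q(b,\cdot)$ is increasing on $[-2c/\epsilon,2c/\epsilon]$ whenever $v_a>v_b$.

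Consider an auxiliary channel that outputs $S=Y-\epsilon g_A$ and also discloses $A$ when $|S|>c/\epsilon$. Its receiver accepts a codeword $(a_i)$ if the word agrees with the disclosed labels and the BICM receiver would decode it from $(s_i+\epsilon g_{a_i})$. The transmitted word is accepted whenever the BICM receiver is correct.

If two words $(a_i)$ and $(b_i)$ were accepted, adding their two strict metric inequalities would give
$$\sum_i\big[\Delta_i(s_i+\epsilon g_{a_i})-\Delta_i(s_i+\epsilon g_{b_i})\big]>0,\qquad\Delta_i=q(a_i,\cdot)-q(b_i,\cdot).$$
Terms with $a_i=b_i$ vanish. In the other terms $|s_i|\le c/\epsilon$, and the monotonicity of $\Delta_i$ and $g$ makes them nonpositive. Hence at most one word is accepted, and the code is reliable on the auxiliary channel. Fano's inequality gives
$$C(\rho)\le I(A;S)+\Pr\{|S|>c/\epsilon\}\ln M\le\tfrac12\epsilon^2\|x_A-g_A\|^2+o(\epsilon^2).\qquad\square$$

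**Corollary 4.** A real constellation with distinct templates attains the SL if and only if it has zero mean and
$$\sum_{a:\,v_a>c}P(a)x_a\ge0\quad\text{for all }c\in\mathbb R.\tag{6}$$

*Proof:* The minimum in (5) is attained at $g=0$ if and only if $\mathbb E[x_Ag_A]\le0$ for every admissible $g$. The admissible cone is generated by $\pm1$ and the functions $-\mathbf 1\{v_a>c\}$. □

For a zero-mean hypercube projection with distinct points, the nontrivial inequalities in (6) are strict. All nearby zero-mean real alphabets therefore attain the SL too.

**Corollary 5.** For every real alphabet of distinct points and every labeling, there are bit probabilities strictly between 0 and 1 for which the alphabet, translated to zero mean, attains the SL.

*Proof:* Let $a^*$ label the largest point, and let $a^{*k}$ be $a^*$ with bit $k$ inverted. As $P$ concentrates on $a^*$, the mean tends to $x_{a^*}$, and for $a\ne a^*$,
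$$v_a-v_{a^*}\to\sum_{k:\,c_k(a)\ne c_k(a^*)}(x_{a^{*k}}-x_{a^*})<0.$$
For a sufficiently concentrated $P$, after centering, every other particle thus starts to the left of particle $a^*$ and moves to the right.

Let particles merge only with the cluster containing $a^*$. Since the total momentum is zero, this cluster never moves to the right. It therefore absorbs every other particle at a positive finite time and then stops. Theorem 2 applies. □

### C. Examples

**Example 2.** Let $x=h_1s_1+h_2s_2+h_3s_1s_2$, with uniform bits $s_1,s_2\in\{\pm1\}$ and Hadamard coefficients $h_1>h_2>0$ and $h_3\ge0$. Then $v=h_1s_1+h_2s_2$. In order of increasing $v$, the minimizer in (5) is $g=(d,-d/3,-d/3,-d/3)$ with $d=(h_3-h_1-h_2)_+$. Indeed, $x-g$ has zero mean, is orthogonal to $g$, and satisfies (6). Hence
$$\alpha=1-\frac{(h_3-h_1-h_2)_+^2}{3E_s},\qquad\text{whereas}\qquad\alpha_{\rm GMI}=1-\frac{h_3^2}{E_s}.$$

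For $(h_1,h_2,h_3)=(2,1,4)$, this gives $\alpha=62/63$ and $\alpha_{\rm GMI}=5/21$. If both bits instead equal $+1$ with probability $3/4$, the centered points in template order are $-1.5,-7.5,-5.5,4.5$. They satisfy (6), so the SL is attained.

**Example 3.** Let $x=(s_1h_1,\dots,s_Nh_N)$, where the signs $s_j$ are uniform label bits and the magnitudes $h_j>0$ depend only on the other bits. This covers PAM, square QAM, and PSK with the binary reflected Gray code. The templates have coordinates $s_j\mathbb Eh_j$.

Let $\mathcal G_t$ be generated by the other bits and the variables $s_j\mathbf 1\{th_j<\mathbb Eh_j\}$. Then $p_t$ has coordinates $s_j(\mathbb Eh_j-th_j)_+$, so this is a stopping motion with $u_{0+}=x_A$. By Theorem 2, the SL is attained, although the GMI of uniform Gray-labeled 16-QAM reaches only −0.62 dB. The gain is of the same kind as for the parallel channels in [8].

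## IV. Constellations That Attain the Shannon Limit

### A. The Converse

The argument of Theorem 3 relies on the ordering of the line. In general dimension it is replaced by the following theorem, which involves no alphabet or labeling.

**Theorem 6.** For all $B,\Lambda\ge1$ and $\delta>0$, there is $\kappa>0$ with the following property, for every dimension $d$ and every $R>0$. Let $U,V\in\mathbb R^d$ be functions of a finite-valued random variable $W$, with $|U|,|V|\le B\sqrt R$, and let $Z$ be an independent standard Gaussian vector. Suppose that

- (i) $D(U+Z\|Z)\le\kappa^2R/2$;
- (ii) $\mathbb E\langle V,G\rangle\le\mathbb E\langle V,U\rangle+\kappa R$ for every standard Gaussian vector $G$, however it is coupled with $W$.

Then there is a decreasing family of σ-fields $(\mathcal F_t)_{0\le t\le\Lambda}$, on an extended probability space, such that $U_t=\mathbb E[U|\mathcal F_t]$ satisfies, for all $t\le\Lambda$,
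$$\Big\|V-\int_0^tU_s\,ds-\mathbb E[V-tU|\mathcal F_t]\Big\|^2\le\delta R,\qquad\mathbb E\langle V-tU,U_t\rangle\ge-\delta R.\tag{7}$$

*Proof:* See the Appendix. □

**Theorem 7.** If $\alpha^+=1$, there is a stopping motion that satisfies
$$\mathbb E\langle v_A-tx_A,u_t\rangle\ge0\quad\text{for all rational }t>0.\tag{8}$$

*Proof:* Choose a sequence of constant-composition codes with $\epsilon\to0$, $R\to\infty$, composition tending to $P$, vanishing error probability, and $e^{(E_s/2+o(1))R}$ words. The bound $|U|,|V|\le B\sqrt R$ holds with a fixed $B$.

We first verify (i) and (ii). Fano's inequality gives
$$D(Y\|Z)=\tfrac12\|U\|^2-I(W;Y)=o(R),$$
which is (i). Let $f(y)=\max_w\langle V_w,y\rangle$ and $\Gamma=f(Y)-\langle V,Y\rangle\ge0$. By reliability and Lemma 1, $\Gamma\le2K\epsilon R$ with probability tending to one. Furthermore,
$$\Gamma\le2B^2R+2\max_w|\langle V_w,Z\rangle|,$$
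and this maximum is over $e^{O(R)}$ Gaussian variables of variance $O(R)$. Thus $\mathbb E\Gamma^2\le KR^2$, and consequently $\mathbb E\Gamma=o(R)$. Since $f$ is $B\sqrt R$-Lipschitz, Talagrand's inequality (stated in the Appendix) yields
$$\mathbb E\langle V,G\rangle\le\mathbb Ef(G)\le\mathbb Ef(Y)+o(R)=\mathbb E\langle V,U\rangle+o(R),$$
which is (ii).

For each integer $j\ge1$, apply Theorem 6 with $\Lambda=j$ and $\delta=1/j$ to a code far enough along the sequence. Let $i$ be an independent uniform coordinate and $A$ the $i$th transmitted label. Let $\pi_t$ be the conditional law of $A$ given $i$ and $\mathcal F_{\min(t,j)}$, and write $x(\pi)$ and $v(\pi)$ for means under $\pi$. Dividing (7) by $R$ gives, for $t\le j$,
$$\Big\|v_A-\int_0^tx(\pi_s)\,ds-v(\pi_t)+tx(\pi_t)\Big\|^2\le\frac1j,\qquad\mathbb E\langle v_A-tx_A,x(\pi_t)\rangle\ge-\frac1j.\tag{9}$$

The random element $(A,(\pi_t)_{t\in\mathbb Q_{>0}})$ takes values in a compact metrizable space, so it converges in law along a subsequence of $j$. In the limit, $A\sim P$. Let $\mathcal G_t$ be generated by the $\pi_s$ with rational $s\ge t$. The identities
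$$\mathbb E\big[(\mathbf 1\{A=a\}-\pi_t(a))\,h(\pi_{s_1},\dots,\pi_{s_k})\big]=0,$$
for continuous $h$ and $s_1,\dots,s_k\ge t$, pass to the limit. Hence $u_t=x(\pi_t)$ for rational $t$.

By orthogonality of increments, the integral in (9) is within $Kt/\sqrt k$ in norm of its $k$-term Riemann sum, both before and after the limit. Therefore (9) gives (8) and
$$p_t=v(\pi_t)-tx(\pi_t)$$
for rational $t$. For any real $t$, choose a rational $s>t$. Then $p_t=p_s+\int_t^su_\tau\,d\tau$ is $\mathcal G_t$-measurable, so we have a motion. Finally, (8) implies $\|u_t\|\le\|v_A\|/t$, so the motion stops. □

### B. The Criterion

**Theorem 8.** Let the templates be distinct. For any dimension, labeling, and bit probabilities, the constellation attains the SL if and only if it has a stopping motion. If it has none, then $\alpha^+<1$.

*Proof:* The "only if" part and the last statement follow from Theorem 7. For the "if" part, observe that $|p_t-v_A|\le t\max_a|x_a|$. For small $t$, the position therefore determines $A$, so $u_{0+}=x_A$. Theorem 2 gives $\alpha^-=1$. □

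**Remark 1.** If some templates coincide, a stopping motion is still necessary, and one with $u_{0+}=x_A$ is still sufficient. The case between these two conditions is not settled here.

**Remark 2.** Theorems 2, 3, 7, and 8 use only property (1) of the metric. They hold equally for a correlation decoder with arbitrary templates $v_a$.

**Corollary 9.** If $\alpha^+=1$, then the mean is zero and there are labels $a\ne b$ such that
$$v_a-v_b=t(x_a-x_b)\quad\text{for some }0\le t\le\alpha_{\rm GMI}.\tag{10}$$
Consequently, for $N\ge2$, $m\ge2$, and fixed $P$, Lebesgue-almost every zero-mean alphabet has $\alpha^+<1$.

*Proof:* Take the motion of Theorem 7. The mean is $\mathbb Eu_\infty=0$, so $\mathbb E\langle v_A,x_A\rangle=\alpha_{\rm GMI}E_s$.

If (10) fails for all pairs, the free trajectories $v_a-tx_a$ stay at mutual distance at least some $d>0$ up to a rational time $T>\alpha_{\rm GMI}$. In a time step of length $d/(5\max|x_a|)$, a particle that has so far moved freely stays within less than $d/2$ of its free trajectory. Its position thus still determines $A$. By induction, $u_t=x_A$ for $t\le T$, which contradicts (8) at $t=T$.

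For the last statement, consider the space of zero-mean real functions of $A$. Let $\Pi$ be the orthogonal projection onto sums of functions of single bits, and let $e$ represent the functional $f\mapsto f(a)-f(b)$. Since some bit separates $a$ from $b$, we have $\Pi e\ne0$.

If $e$ and $\Pi e$ are linearly independent, the alphabet is mapped linearly onto $(x_a-x_b,v_a-v_b)\in\mathbb R^{2N}$. These two vectors are then parallel only on a null set. Otherwise $\Pi e=e$, and (10) requires $x_a=x_b$ or $\alpha_{\rm GMI}=1$. Both conditions define null sets when $m\ge2$. □

**Example 4.** Distort uniform QPSK into $x=(s_1,s_2)+s_1s_2h$, where both coordinates of $h\in\mathbb R^2$ are nonzero. The templates remain $(s_1,s_2)$. Only complementary labels have parallel differences, and for them $t=1>\alpha_{\rm GMI}$. No sequence of codes attains the SL, however small $h$ is.

Table I summarizes the conditions.

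**Table I.** Conditions for reaching the SL, for zero-mean constellations with distinct templates.

| | GMI [6] | Capacity |
|---|---|---|
| $N=1$ | $x_a=v_a$ for all $a$ | Inequalities (6) |
| Any $N$ | $x_a=v_a$ for all $a$ | A stopping motion exists |

## V. Conclusions

On the Gaussian channel, and for distinct templates, the BICM receiver can reach −1.59 dB exactly when the associated particles can be stopped (Theorem 8). The hypercube condition of [5], [6] is the special case in which all particles meet at once. Collisions at different times correspond to different layers of a code.

On the line, the slope of the capacity is the fraction of kinetic energy that sticky particles dissipate (Theorem 3), and shaping can make any alphabet of distinct points optimal (Corollary 5). In higher dimensions, trajectories generically miss each other, and no code removes the loss (Corollary 9). The exact slope in that case, the remaining cases with coinciding templates, and fading channels are not treated here.

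## Appendix: Proof of Theorem 6

The proof projects slightly perturbed channel outputs onto the set of Gaussian vectors. Section A collects properties of this projection, and Section B finds two perturbation sizes at which it looks the same. Section C turns this into an entropy estimate, which is integrated in Section D.

### A. Projection onto Gaussian Vectors

Two published results are used.

- *Talagrand's inequality* [18]. Every random vector $X$ can be coupled with a standard Gaussian $G$ so that $\|X-G\|^2\le2D(X\|G)$.
- *Caffarelli's contraction theorem* [19], in the form given in [20]. If $X$ has a smooth density $e^{-f}$ with $\nabla^2f\preceq I$ and a finite second moment, there is a convex $\psi$ with 1-Lipschitz gradient such that $\nabla\psi(X)$ is standard Gaussian.

Part (a) of the next lemma expresses the known relation between contractions and projections in the convex order [21].

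**Lemma 10.** Let $S$ be a function of $W$, and let $X=S+Z$. There is a convex $\phi$ with 1-Lipschitz gradient such that, with $\xi=\nabla\phi(X)$, the vector $G=X-\xi$ is standard Gaussian and:

- (a) $\mathbb E\langle\xi,\tilde G-G\rangle\le0$ and $\|\xi\|\le\|X-\tilde G\|$ for every standard Gaussian $\tilde G$ on the same space;
- (b) $\mathbb E\operatorname{tr}\nabla^2\phi(X)=\frac12\|S-\xi\|^2$;
- (c) the map $S\mapsto\xi$ is 1-Lipschitz in $L^2$.

*Proof:* The density of $X$ relative to $Z$ is $e^F$, where
$$F(y)=\ln\mathbb E\,e^{\langle S,y\rangle-|S|^2/2}\tag{11}$$
is convex. Caffarelli's theorem therefore applies. Take $\phi=|\cdot|^2/2-\psi$.

Since $\nabla\psi$ is 1-Lipschitz, $\chi=\psi^*-|\cdot|^2/2$ is convex, where $\psi^*$ is the convex conjugate. The vector $\xi$ is a subgradient of $\chi$ at $G$, so $\langle\xi,\tilde G-G\rangle\le\chi(\tilde G)-\chi(G)$. The variable $\chi(G)=\langle X,G\rangle-\psi(X)-|G|^2/2$ is integrable and has the same law as $\chi(\tilde G)$. This proves the first part of (a), and expanding $\|\xi+G-\tilde G\|^2$ proves the second.

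Adding (a) for two signals gives $\mathbb E\langle\xi_1-\xi_2,G_1-G_2\rangle\ge0$, which implies (c). Finally, $\|Z+S-\xi\|^2=\|Z\|^2$ gives $\mathbb E\langle Z,\xi\rangle=\frac12\|S-\xi\|^2$, and Gaussian integration by parts gives (b). □

In the remainder, $K$ depends only on $B$ and $\Lambda$, and
$$(S,T)=\mathbb E\langle S,T\rangle/R,\qquad\|S\|_R^2=(S,S).$$
By (i), we may extend the space to carry a standard Gaussian $G_*$ with $\|U+Z-G_*\|_R\le\kappa$.

For $0<\eta\le1/(2\Lambda)$ and $0\le t\le\Lambda$, apply Lemma 10 to
$$S=(1-\eta t)(U+\eta V).$$
Write $\xi=\eta\zeta_t$ and $\Xi_t=V-tU$. If $\kappa\le\eta^2$, then
$$\|X-G_*-\eta\Xi_t\|_R\le K\eta^2.\tag{12}$$
Part (a) with $\tilde G=G_*$ now gives $\|\zeta_t\|_R\le K$ and
$$\|\zeta_t\|_R^2\le(\zeta_t,\Xi_t)+K\eta.\tag{13}$$
By (c), $t\mapsto\zeta_t$ is Lipschitz.

### B. Selecting Two Scales

This step is a quantitative form of the directional differentiability of convex projections [22]. Primes denote the objects obtained with $\eta'=\eta^3$ in place of $\eta$, at the same $t$. Assume $\kappa\le\eta'^2$.

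Apply (a) at scale $\eta'$ with $\tilde G=G$. By (12), $G-G'$ is within $K\eta^2$ of $\eta(\Xi_t-\zeta_t)$ in $\|\cdot\|_R$. Hence $(\zeta'_t,\Xi_t)\le(\zeta'_t,\zeta_t)+K\eta$. Together with (13) at scale $\eta'$, this gives
$$\|\zeta_t-\zeta'_t\|_R^2\le\|\zeta_t\|_R^2-\|\zeta'_t\|_R^2+K\eta.\tag{14}$$

Take an integer $L\ge2\Lambda$, and set $\eta_1=1/L$, $\eta_{l+1}=\eta_l^3$, and $\kappa=\eta_{L+1}^2$. Sum (14) over $l=1,\dots,L$ and integrate over $t$. The right-hand side telescopes and is at most $K$. Thus, for some $\eta=\eta_l$, which is fixed from now on,
$$\int_0^\Lambda\|\zeta_t-\zeta'_t\|_R^2\,dt\le K/L.\tag{15}$$

### C. An Entropy Estimate

Fix $t$ and let
$$J=D(X'\|Z)=\tfrac12\|S'\|^2-I(W;X').$$
To bound $J$ from below, we displace the fine-scale output by the coarse-scale projection. For $0<\theta<1$, put
$$b=\theta\eta'\zeta_t=\theta\eta^2\nabla\phi(S+Z),\qquad\tilde X=X'-b.$$

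First, this displacement removes signal energy. Given $W$, the Jacobian $\nabla b$ with respect to $Z$ is symmetric, with eigenvalues in $[0,\eta^2]\subset[0,1/4]$. The map $Z\mapsto\tilde X$ is therefore bi-Lipschitz. Bound the mutual information by the conditional relative entropy to a standard Gaussian. A change of variables and integration by parts give
$$I(W;\tilde X)\le\tfrac12\|S'-b\|^2-\mathbb E\operatorname{tr}\nabla b-\mathbb E\ln\det(I-\nabla b).$$
Since $-\lambda-\ln(1-\lambda)\le\eta^2\lambda$ on $[0,\eta^2]$, part (b) bounds the last two terms together by $K\eta^4R=K\eta\eta'R$. Expanding the square,
$$I(W;\tilde X)\le\tfrac12\|S'\|^2-\eta'R\,\big[\theta(U,\zeta_t)-K\eta\big].\tag{16}$$

Second, the displacement loses little information. By the contraction principle, the map $\Psi(y)=y-\theta\nabla\phi'(y)$ has a $(1-\theta)^{-1}$-Lipschitz inverse on $\mathbb R^d$. Since $\Psi(X')=X'-\theta\eta'\zeta'_t$, the vector $\hat X=\Psi^{-1}(\tilde X)$ satisfies
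$$|\hat X-X'|\le\frac{\eta'|\zeta_t-\zeta'_t|}{1-\theta}.$$
The gradient of $y\mapsto\ln P_{W|X'}(w|y)$ is $S'(w)-\mathbb E[S'|X'=y]$, whose norm is at most $K\sqrt R$. In the manner of [23], it follows that
$$H(W|\tilde X)\le-\mathbb E\ln P_{W|X'}(W|\hat X)\le H(W|X')+\frac{K\eta'R\,\|\zeta_t-\zeta'_t\|_R}{1-\theta}.$$
Combining this with (16),
$$(U,\zeta'_t)\le\frac J{\eta'R}+K\Big(1-\theta+\frac{\|\zeta_t-\zeta'_t\|_R}{1-\theta}+\eta\Big).\tag{17}$$

To bound $J$ from above, let $F$ be as in (11) for $S'$. Then $J=\mathbb EF(X')$ and $\nabla F(X')=\mathbb E[S'|X']$, while $\mathbb EF(G_*)\le0$ by Jensen's inequality. Convexity of $F$ and (12) give
$$0\le J\le\mathbb E\langle\nabla F(X'),X'-G_*\rangle\le\eta'R\,\big[(\mathbb E[U|X'],\Xi_t)+K\eta'\big].\tag{18}$$

### D. Integration over Time

The observations $X'$ for different $t$ can be nested, as in stochastic localization [24]. Let $\beta$ be an independent Brownian motion in $\mathbb R^d$, and let $\mathcal F_t$ be generated by
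$$\tau(U+\eta'V)+\beta_\tau,\qquad0\le\tau\le(1-\eta't)^2.$$
The endpoint is a sufficient statistic for $W$. After division by $1-\eta't$, it has the same joint law with $W$ as $X'$. Hence $\mathbb E[U|X']$ may be replaced by $U_t$ in (18). In particular, $(U_t,\Xi_t)\ge-K/L$.

Choose $1-\theta=L^{-1/4}$. Then (15), (17), and (18) yield
$$\int_0^\Lambda(U,\zeta'_t)\,dt\le\int_0^\Lambda(U_t,\Xi_t)\,dt+KL^{-1/4}.\tag{19}$$

Consider the Lipschitz function $\Phi(t)=\|\zeta'_t\|_R^2$. The minimality in (a) gives
$$\Phi(t+h)\le\|\zeta'_t-h(U+\eta'V)\|_R^2$$
for $h$ of either sign. Thus $d\Phi/dt=-2(\zeta'_t,U+\eta'V)$ almost everywhere.

At $t=0$, hypothesis (ii) applied to $G'$ gives $(V,\zeta'_0)\ge\|V\|_R^2-\eta'$. Therefore
$$\Phi(0)\ge2(V,\zeta'_0)-\|V\|_R^2\ge\|V\|_R^2-2\eta'.$$
At $t=\Lambda$, the vector $\zeta'_\Lambda$ is a function of $X'$, so $\Xi_\Lambda$ may be replaced in (13) by its conditional expectation given $X'$. This gives
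$$\Phi(\Lambda)\le\|\mathbb E[\Xi_\Lambda|\mathcal F_\Lambda]\|_R^2+K\eta'.$$
Integrating $d\Phi/dt$ and using (19),
$$\|V\|_R^2-2\int_0^\Lambda(U_t,\Xi_t)\,dt\le\|\mathbb E[\Xi_\Lambda|\mathcal F_\Lambda]\|_R^2+KL^{-1/4}.\tag{20}$$

Let $Q_t=V-\int_0^tU_s\,ds$. Since $(U_s,U_t)=(U,U_t)$ for $s\le t$, the left-hand side of (20) equals $\|Q_\Lambda\|_R^2$. Moreover, $\mathbb E[Q_t|\mathcal F_t]=\mathbb E[\Xi_t|\mathcal F_t]$. Hence (20) states that
$$\|Q_\Lambda-\mathbb E[Q_\Lambda|\mathcal F_\Lambda]\|_R^2\le KL^{-1/4}.$$
For $t\le\Lambda$, the difference $Q_t-Q_\Lambda$ is $\mathcal F_t$-measurable and $\mathcal F_t\supset\mathcal F_\Lambda$. Therefore
$$\|Q_t-\mathbb E[Q_t|\mathcal F_t]\|_R^2=\|Q_\Lambda-\mathbb E[Q_\Lambda|\mathcal F_t]\|_R^2\le KL^{-1/4}.$$
Taking $L$ so large that $KL^{-1/4}\le\delta$ proves both parts of (7). □
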